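# Depth turns into width: the large-time limit of Sobolev-regularized neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rectifier neural ODE $\dot x=\sigma(w(t)x+b(t))$, trained with an $H^1$ penalty on a time horizon $T\to\infty$. Its rescaled optimal parameters were expected to converge to minimal norm interpolating parameters of the same architecture. We show that this fails on open sets of datasets, and we describe what happens instead.

The trained flows converge to minimal norm networks of unrestricted width. Already in dimension three, the limit can have arbitrarily many neurons in one coordinate. The normalized optimal value exceeds its limit by at most $O(T^{-1/3})$, and this exponent is optimal.

Wherever the limit mixes two neurons in a nondegenerate way, the optimal parameters alternate between them. The alternation is asymptotically periodic, with an explicit local period of order $T^{2/3}$. This occurs on open sets of datasets, on which the excess is exactly of order $T^{-2/3}$ and training with $L^2$ weight decay alone has no solution.

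**Contents.** 1. Introduction. 2. A roadmap to the large-time limit. 3. Asymptotics for arbitrary data. 4. Asymptotics along mixing arcs. 5. The regime of independent features. 6. Concluding remarks and outlook. Appendix A. Auxiliary results.

**Keywords.** Deep learning, neural ODEs, optimal control, relaxation, singular perturbation, microstructure.

## 1. Introduction

In supervised learning one is handed samples $\{\vec x_i,\vec y_i\}_{i=1}^N\subset\mathbb R^d\times\mathbb R^m$ and looks for a map that reproduces them. Residual networks build this map from many small steps. Following [E, 2017, Haber and Ruthotto, 2017], they are modelled by the neural ODE

$$\dot{\mathbf x}_i(t)=\sigma\big(w(t)\mathbf x_i(t)+b(t)\big)\quad\text{in }(0,T),\qquad \mathbf x_i(0)=\vec x_i, \tag{1.1}$$

in which $T$ stands for the depth. Each coordinate is driven by a single neuron, so we call (1.1) a *narrow* network. We take $\sigma(s)=\max\{s,as\}$ with $0\le a<1$, acting componentwise. Given $\alpha>0$ and a fixed linear map $P$, training means minimizing over $u=[w,b]$ the functional

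$$\mathcal J_T(u)=\phi(\mathbf x(T))+\frac\alpha2\|u\|_{H^1(0,T)}^2,\qquad \phi(\mathbf x)=\frac1N\sum_{i=1}^N|P\mathbf x_i-\vec y_i|^2. \tag{1.2}$$

Esteve, Geshkovski, Pighin and Zuazua asked which predictor this procedure selects as $T\to\infty$. Their answer [Esteve et al., 2020, Theorem 3.1] is that the training error vanishes, and that a subsequence of the rescaled minimizers converges in $H^1$ to interpolating parameters of least norm. Depth would thus select the least oscillatory parameters. The derivative term in (1.2) is there to secure existence. Whether it can be dropped is left open in their Remark 2 (Remark 1 of the 2021 version).

After rescaling, however, the derivative term carries a factor $T^{-2}$, and the problem is a singular perturbation of a nonconvex one. We show that, as a result, depth can be spent on oscillations which simulate a wider network.

### 1.1. Our contributions

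1. In Theorem 3.1 we identify the limit for every dataset that can be interpolated. It is a minimal norm *wide* network, and the normalized optimal value exceeds its limit by at most $CT^{-1/3}$. Theorem 3.2 shows that this exponent cannot be improved.

2. In Theorem 3.3 we show that the width created by depth is unbounded. For every odd $K\ge5$ there is a dataset in $\mathbb R^3$ whose limit has exactly $K$ neurons in one coordinate, at every time.

3. In Theorem 4.1 we describe the optimal parameters wherever the limit mixes two neurons nondegenerately. They form a square wave, whose local period and cost we compute exactly.

4. In Theorem 5.1 we prove that this happens on open sets of datasets, for ReLU and for every leaky ReLU. On these sets no subsequence of the rescaled minimizers converges, even in measure. Moreover, the $L^2$-regularized problem has no minimizer for large $T$.

The last item disproves the convergence of parameters stated for (1.1) in [Esteve et al., 2020, Theorem 3.1], and it answers the existence question negatively. The vanishing of the training error in that theorem is unaffected, as is its statement for the architecture $w\sigma(x)+b$.

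### 1.2. Introductory bibliographical overview

Relaxation by measure-valued controls is classical [Warga, 1972, Gamkrelidze, 1978], and the qualitative part of Theorem 3.1 is an instance of it. The same convexification underlies mean-field residual networks [Lu et al., 2020] and the description of minimal depth as a geodesic distance in [Cheng et al., 2026]. Our questions are whether optimal networks really leave the narrow class, and at what cost and scale.

The $H^1$ penalty at a fixed horizon is analysed in [Thorpe and van Gennip, 2018]. Without it, minimizers are known to exist under strong regularization [Bonnet et al., 2021], or when the dynamics are linear in the parameters [Isobe and Okumura, 2023]. An example in [Marion et al., 2023, Appendix D] shows that gradient flow can destroy the smoothness of ReLU weights across layers. Our results concern global minimizers.

The model for Section 4 is the theorem of [Müller, 1993] on periodic minimizers of $\int\varepsilon^2y''^2+(y'^2-1)^2+y^2$, together with its local version in [Alberti and Müller, 2001]. The exponent $2/3$ has the same origin here. In our problem, neither the wells nor the confining term are given: both come from an unknown adjoint state. We use the transition cost of [Modica and Mortola, 1977], the condition of [Kelley, 1964], and a modified Hamiltonian of the kind introduced in [Stefani, 2008]. Total variation penalties for Fuller-type chattering, with convex velocity sets, are studied in [Caponigro et al., 2018].

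### 1.3. Outline

Section 2 introduces wide networks. Section 3 treats arbitrary data, Section 4 the periodic structure, and Section 5 its stability. An explicit computation is postponed to Appendix A.

**Notation.** We write $\tilde\xi=(\xi,1)$, $U=\mathbb R^{d\times(d+1)}$ and $\mathbf f(\mathbf x,u)=(\sigma(u\tilde{\mathbf x}_i))_{i\le N}$. Norms of vectors and matrices are Euclidean unless indicated. The rows of $u$ are called neurons. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $T$.

## 2. A roadmap to the large-time limit

### 2.1. Rescaling

Set $\varepsilon=1/T$ and $v(t)=Tu(Tt)$ for $t\in[0,1]$. Since $\sigma$ is positively homogeneous, $\frac T\alpha\mathcal J_T(u)$ equals

$$F_\varepsilon(v)=\frac{\phi(\mathbf x(1))}{\alpha\varepsilon}+\frac12\int_0^1\big(|v|^2+\varepsilon^2|\dot v|^2\big)\,dt,\qquad \dot{\mathbf x}=\mathbf f(\mathbf x,v).$$

Minimizers exist [Esteve et al., 2020, Proposition 2.1]. We let $v^T$ be any of them and put $m_T=F_\varepsilon(v^T)$.

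### 2.2. Wide networks

**Definition 2.1.** A *wide network* is a measurable family $(\nu_t)_{t\in[0,1]}$ of probability measures on $U$ with finite energy

$$\mathcal E(\nu)=\frac12\int_0^1\!\!\int|u|^2\,d\nu_t\,dt.$$

Its flow is that of $\dot\xi=\int\sigma(u\tilde\xi)\,d\nu_t(u)$. It *interpolates* if $\phi(\mathbf x(1))=0$. We write $\mathcal E_*$ for the infimum of the energy among interpolating wide networks, and call those attaining it *minimal*.

A narrow network $v$ corresponds to $\nu_t=\delta_{v(t)}$. Convergence of networks means weak convergence of the probability measures $\nu_t\,dt$.

**Lemma 2.1.** *Every sequence of wide networks with bounded energy has a convergent subsequence. Along it the flows converge locally uniformly on $[0,1]\times\mathbb R^d$, and the energy on each time interval is lower semicontinuous. If $\mathcal E_*<\infty$, minimal networks exist, and they are concentrated on $\{|u|^2=2\mathcal E_*\}$.*

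*Proof.* The energy bound gives tightness and uniform integrability of $|u|$. By Grönwall's inequality the flows are locally bounded and equicontinuous. Since $\sigma(u\tilde\xi)$ grows linearly in $u$, one may pass to the limit in the integral equation. Lower semicontinuity and existence follow.

Let $\nu$ be minimal and $M=\iint|u|\,d\nu_t\,dt$. We may assume $M>0$. Put $s(t)=M^{-1}\int_0^t\!\int|u|\,d\nu$, and push $M^{-1}|u|\,d\nu_t\,dt$ forward by $(t,u)\mapsto(s(t),Mu/|u|)$. By homogeneity this gives a wide network with the same endpoint and with energy $M^2/2\le\mathcal E(\nu)$. Equality forces $|u|$ to be constant. ∎

**Lemma 2.2.** *Let $v$ consist of $n\le1/\varepsilon$ Lipschitz pieces, on each of which $|v|,|\dot v|\le B$. Then some $\hat v\in H^1(0,1;U)$ has the same final state and satisfies*

$$\int_0^1\big(|\hat v|^2+\varepsilon^2|\dot{\hat v}|^2\big)\le\int_0^1|v|^2+C_Bn\varepsilon.$$

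*Proof.* For a piece $(t_j,t_j+\tau)$, let $\chi=\varepsilon^{-1}1_{[0,\varepsilon]}*1_{[0,\tau]}$. Replace the piece by $\chi(t)\,v(t_j+\int_0^t\chi)$ on $[0,\tau+\varepsilon]$. This only reparametrizes the trajectory. The new piece vanishes at both ends, and we have $0\le\chi\le1$ and $\int\dot\chi^2\le2/\varepsilon$. Concatenate the pieces and rescale the total time $1+n\varepsilon$ to $1$. ∎

## 3. Asymptotics for arbitrary data

**Theorem 3.1.** *Suppose that some wide network interpolates the data. Then $m_T\to\mathcal E_*$, and for large $T$*

$$m_T\le\mathcal E_*+CT^{-1/3}. \tag{3.1}$$

*Every sequence $T\to\infty$ has a subsequence along which $v^T$ converges to a minimal wide network, with locally uniform convergence of the flows.*

In the next two theorems $a=0$, $d=m=3$ and $P=\mathrm{Id}$. The datasets in both can be interpolated by narrow networks with $H^1$ parameters.

**Theorem 3.2.** *There is a dataset of $30$ samples for which $m_T-\mathcal E_*\asymp T^{-1/3}$. The training error of the minimizers is $\asymp T^{-4/3}$.*

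**Theorem 3.3.** *For every odd $K\ge5$ there is a dataset of $2K$ samples with a unique minimal wide network. The third coordinate of its vector field is*

$$\frac1K\sum_{j=1}^K\sigma\big(\theta_j(t)\cdot\tilde\xi\big),$$

*and the $K$ planes $\theta_j(t)\cdot\tilde\xi=0$ are distinct for every $t$.*

**Discussion.** The convergence in Theorem 3.1 holds at all inputs, so it identifies the predictor on unseen data as well. The field in Theorem 3.3 is nondifferentiable along $K$ planes. It therefore has no representation with fewer than $K$ rectifiers.

**Idea of proof.** Simulating a mixture with $n$ switches costs $\varepsilon n$ and misses the target by $1/n$. Balancing $\varepsilon n$ against $1/(\varepsilon n^2)$ gives (3.1). For Theorem 3.2 we arrange the data so that this first-order error cannot be undone, because convex vector fields bend a segment in one direction only. Theorem 3.3 rests on the fact that an odd cycle has no perfect matching.

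### 3.1. Proof of Theorem 3.1

Let $\nu$ be minimal, with trajectory $\mathbf x_*$, and cut $[0,1]$ into $n$ equal cells. Consider the cell starting at $t_j$. By Carathéodory's theorem, the $\nu$-average of $\mathbf f(\mathbf x_*(t_j),u)$ over this cell is a convex combination of $dN+1$ values with $|u|^2=2\mathcal E_*$. Use these parameters in turn, for the corresponding fractions of the cell.

The resulting control has energy $\mathcal E_*$. Its state error is $O(n^{-2})$ per cell, hence $O(1/n)$ in total. Lemma 2.2 gives

$$m_T\le\mathcal E_*+C\Big(\varepsilon n+\frac1{\varepsilon n^2}\Big),$$

and $n=\lceil\varepsilon^{-2/3}\rceil$ yields (3.1).

By Lemma 2.1, the $v^T$ have limit points. Each of them interpolates and has energy at most $\mathcal E_*$, so it is minimal and $m_T\to\mathcal E_*$. ∎

We record a consequence. Along a convergent subsequence, $\phi(\mathbf x(1))/\varepsilon\to0$, $\varepsilon^2\int|\dot v^T|^2\to0$, and the energy converges on every time interval.

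### 3.2. Proof of Theorem 3.2

**Part 1: the data.** For $\xi\in\mathbb R^3$ put $r=\xi_3-\xi_2$, and let

$$Q=\{-5\le\xi_1\le0,\ -5\le r\le0,\ |\xi_2+\xi_3|\le5\}.$$

The inputs are:

- the eight vertices of $Q$;
- the points $A=(-3,0,1)$ and $B=(1,0,-3)$;
- four *hinges* $\{o+ke_3:k=-2,\dots,2\}$, with centers $(-1,0,0)$, $(-2,0,0)$, $(-1,1,1)$ and $o_*=(1,0,0)$.

For a small fixed $\tau>0$, the labels are given by

$$\Phi(\xi)=\xi+\tau(\xi_1)_+(e_2+e_3)+(e^{\tau/\sqrt2}-1)\,r_+e_3.$$

Define $u_1,u_2\in U$ by

$$u_1\tilde\xi=(0,\tau\xi_1,\sqrt2\tau r),\qquad u_2\tilde\xi=(0,\tau\xi_1,2\tau\xi_1).$$

The network $\frac12(\delta_{u_1}+\delta_{u_2})$ has time-one map $\Phi$ and energy $5\tau^2/2$. A narrow network also realizes $\Phi$: use the field $r_+e_3$, then the field $(\xi_1)_+(e_2+e_3)$, and apply Lemma 2.2.

Write $v=v^T$ and $\eta=\phi(\mathbf x(1))^{1/2}$. From now on $A,B,o$ denote current positions. For large $T$ we have $\|v\|_{L^1}\le3\tau$, so every sample moves by $O(\tau)$. Since $a=0$, all coordinates are nondecreasing. Hence any coordinate left unchanged by $\Phi$ moves by $O(\eta)$.

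**Part 2: the energy.** The points $\hat A=(-3,0,A_3)$ and $\hat B=(1,B_2,B_3)$ are within $O(\eta)$ of $A$ and $B$. Their distances to $Q$ are $A_3/\sqrt2$ and $1$, and their midpoint lies in $Q$.

For a neuron $\theta$ let $V_\theta(\xi)=\sigma(\theta\cdot\tilde\xi)$ and $\beta(\theta)=\max_QV_\theta$. Then $V_\theta(\xi)\le|\theta|\operatorname{dist}(\xi,Q)+\beta(\theta)$. Looking at the midpoint, we also get $\min\{V_\theta(\hat A),V_\theta(\hat B)\}\le\beta(\theta)$. Therefore

$$G(\theta):=\frac{\sqrt2}{A_3}V_\theta(\hat A)+V_\theta(\hat B)\le|\theta|+3\beta(\theta).$$

For $u$ with rows $\theta^1,\theta^2,\theta^3$, put

$$D=\tfrac12|u|^2+\tfrac52\tau^2-2\tau G(\theta^3)-\tau V_{\theta^2}(\hat B)+\beta(\theta^2)+\beta(\theta^3).$$

It follows that

$$D\ge\tfrac12|\theta^1|^2+\tfrac12(|\theta^2|-\tau)^2+\tfrac12(|\theta^3|-2\tau)^2+(1-6\tau)\big(\beta(\theta^2)+\beta(\theta^3)\big).$$

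When $\beta(\theta)=0$, equality in the distance bound forces $\theta$ to be an outer normal of the nearest face, with zero bias. Thus $D$ vanishes exactly at $u_1$ and $u_2$.

The maximum defining $\beta$ is attained at a vertex, and the vertices move by $O(\eta)$. So both terms $\beta$ have integral $O(\eta)$ along $v$. Up to $O(\eta|v|)$, the expression $2\tau G+\tau V_{\theta^2}(\hat B)$ is the time derivative of $2\tau(\sqrt2\log A_3+B_3)+\tau B_2$. The latter increases by $5\tau^2+O(\eta)$. Hence

$$m_T-\tfrac52\tau^2=\frac{\eta^2}{\alpha\varepsilon}+\int_0^1\Big(D+\frac{\varepsilon^2}2|\dot v|^2\Big)dt+O(\eta). \tag{3.2}$$

In particular $\mathcal E_*=5\tau^2/2$ and $\int D\to0$, so $v$ approaches $\{u_1,u_2\}$ in measure.

Fix $0<\delta\ll\tau$. Of $u_1$ and $u_2$, only the first moves $A$. The prescribed displacement of $A$ thus shows that the sets

$$\mathcal T=\{|v-u_1|<\delta\},\qquad\mathcal T'=\{|v-u_1|<\delta/2\}$$

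both have measure tending to $1/2$. Let $n$ be the number of components of $\mathcal T$ that meet $\mathcal T'$. In each of them $v$ crosses the annulus $\delta/2\le|u-u_1|\le\delta$, on which $D\ge c>0$. Since $D+\varepsilon^2|\dot v|^2/2\ge\varepsilon\sqrt{2D}\,|\dot v|$, the integral in (3.2) is $\gtrsim\varepsilon n$.

**Part 3: the hinges.** Let $q_0,q_1,q_2$ be the center of a hinge and the next two samples on one side. Put $M=q_0+q_2-2q_1$. Then

$$\dot M=\Gamma+O(|v||M|),\qquad \Gamma=\sigma(v\tilde q_0)+\sigma(v\tilde q_2)-\sigma(v\tilde q_0+v\tilde q_2).$$

Every coordinate of $\Gamma$ is nonnegative. Since $M(0)=0$ and $\|v\|_{L^1}\le3\tau$, we get $\sup|M|\le2\int|\Gamma|_1$, and then $|M(1)|_1\ge\frac12\int|\Gamma|_1$. The map $\Phi$ is affine on each side of a hinge, so $M(1)=O(\eta)$. Thus $\int|\Gamma|_1\lesssim\eta$.

On $\mathcal T$, the pre-activations of $\theta^3$ at the two ends of a hinge have opposite signs. Both exceed $|\theta^3\cdot\tilde o|$ in modulus. So on one of the two sides, $\Gamma_3=|\theta^3\cdot\tilde o|$. Consequently

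$$\int_{\mathcal T}|\theta^3\cdot\tilde o|\,dt\lesssim\eta\quad\text{for all four centers }o.$$

The first three centers stay within $O(\eta)$ of three affinely independent points of the plane $r=0$. On $\mathcal T$, the slope of $\theta^3$ in the direction $e_3$ is at least $\tau$. It follows that $\int_{\mathcal T}|r(o_*)|\,dt\lesssim\eta$.

On the other hand, on $\mathcal T$ we have

$$\frac d{dt}r(o_*)=-\tau+O(\tau^2+\delta+\eta)\le-\tau/2.$$

A component of length $l$ therefore contributes at least $\tau l^2/8$ to the last integral. By Cauchy–Schwarz, $\eta\gtrsim|\mathcal T'|^2/n\gtrsim1/n$.

Now (3.2) gives

$$m_T-\mathcal E_*\ge\frac{\eta^2}{2\alpha\varepsilon}+c\varepsilon n-C\varepsilon\gtrsim\varepsilon^{1/3}.$$

Comparing with (3.1), we get $n\lesssim\varepsilon^{-2/3}$ and $\eta\lesssim\varepsilon^{2/3}$. Together with $\eta\gtrsim1/n$, this yields $\eta\asymp\varepsilon^{2/3}$. ∎

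### 3.3. Proof of Theorem 3.3

**Part 1: the data.** Let $B_j=(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K)$, with indices modulo $K$, and let $Q$ be their convex hull. Put $A_j=(1+\eta)B_j$. We identify affine functions on $\mathbb R^2$ with their coefficient vectors. Let $g_j$ be the one of unit norm that vanishes at $B_j,B_{j+1}$ and is negative inside $Q$.

Fix $\eta>0$ so small that $g_j(A_i)<0$ for $i\ne j,j+1$, and that the midpoint of any two nonadjacent $A_i$ is interior to $Q$. Set

$$h:=g_j(A_j)=g_j(A_{j+1})=\frac{\eta\cos(\pi/K)}{\sqrt{1+\cos^2(\pi/K)}}>\frac\eta2.$$

For a small $z_*>0$, the data are $(B_j,0)\mapsto(B_j,0)$ and $(A_j,0)\mapsto(A_j,z_*)$. A narrow network interpolates them by using the neurons $g_j$ one after another in the third row.

Consider any interpolating wide network. By monotonicity, only the heights $z_j\in[0,z_*]$ of the points $A_j$ move. Write the third row as $\theta=(g,w)$, acting by $g(\xi_1,\xi_2)+w\xi_3$. Since the $B_j$ do not move, $g\le0$ on $Q$ almost surely.

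**Part 2: an inequality.** Put $p_j=(h^2+z_j^2)^{-1/2}$. We claim that for such $\theta\neq0$,

$$\sum_jp_j\big(g(A_j)+wz_j\big)_+\le2|\theta|. \tag{3.3}$$

Moreover, equality requires that $z_j=z_{j+1}$ for some $j$ and that $\theta$ is a positive multiple of $(hg_j,z_j)$. As $K\ge5$, three cases cover all $\theta$ for which the sum is nonzero.

*One point is active.* Since $g(A_j)\le g(A_j)-g(B_j)\le\eta|g|$, the sum is at most $p_j(\eta^2+z_j^2)^{1/2}|\theta|<2|\theta|$.

*Two nonadjacent points are active.* At their midpoint, $-|w|z_*\le g\le-c|g|$. So $|g|\lesssim z_*|w|$, and the sum is $O(z_*|w|)<2|\theta|$.

*Exactly $j$ and $j+1$ are active.* Let $M$ be the average of $A_j,A_{j+1}$ with weights $p_j,p_{j+1}$. Then $\tilde M=hg_j+c_1\tilde B_j+c_2\tilde B_{j+1}$. At the midpoint $c_1=c_2>0$, so both coefficients are positive when $z_*$ is small. Hence $g(M)\le h\,g\cdot g_j$, and the sum is at most

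$$\theta\cdot\big[p_j(hg_j,z_j)+p_{j+1}(hg_j,z_{j+1})\big].$$

The bracket is a sum of two unit vectors, which proves the claim.

**Part 3: minimal networks.** Let $\zeta_j=\operatorname{arsinh}(z_j/h)$ and $\zeta_*=\operatorname{arsinh}(z_*/h)$. Integrating (3.3) gives $\iint|\theta|\ge\rho:=K\zeta_*/2$, so $\mathcal E\ge\rho^2/2$. Equality is attained by giving weight $1/K$ to each of

$$\theta_j=\rho\,p_j\,(hg_j,z_j),\qquad z_j(t)=h\sinh(\zeta_*t),$$

and letting the other rows vanish.

Conversely, a minimal network has vanishing first and second rows. It puts weights $\lambda_j(t)$ on the neurons $\rho p_j(hg_j,z_j)$, and $\zeta_j=\zeta_{j+1}$ whenever $\lambda_j>0$. Thus $\dot\zeta_j=\rho(\lambda_{j-1}+\lambda_j)$.

Let $\mu_j$ be the image of $\rho\lambda_j\,dt$ under $\zeta_j$, which is also its image under $\zeta_{j+1}$. Then $\mu_{j-1}+\mu_j$ is Lebesgue measure on $[0,\zeta_*]$ for every $j$. Since $K$ is odd, each $\mu_j$ is half of Lebesgue measure.

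But $\mu_j$ is carried by the compact set of values that $\zeta_j$ and $\zeta_{j+1}$ take simultaneously. So every value is taken simultaneously, and the two nondecreasing continuous functions coincide. Then $\lambda_{j-1}+\lambda_j$ does not depend on $j$, and oddness gives $\lambda_j=1/K$. ∎

## 4. Asymptotics along mixing arcs

For $z=(\mathbf x,p)\in\mathbb R^{dN}\times\mathbb R^{dN}$, let

$$\mathcal H(z,u)=p\cdot\mathbf f(\mathbf x,u)-\tfrac12|u|^2,\qquad H(z)=\max_u\mathcal H(z,u),\qquad W=H-\mathcal H.$$

Suppose that $\mathcal H(z_0,\cdot)$ has exactly two maximizers, and that no pre-activation of a sample vanishes at either. Let $D_i^\pm$ be the diagonal matrices of the slopes of $\sigma$ at these pre-activations. Define the polynomials

$$u_\pm(z)=\sum_iD_i^\pm p_i\tilde{\mathbf x}_i^\top,\qquad H_\pm=\tfrac12|u_\pm|^2,\qquad\psi=H_+-H_-.$$

For $z$ near $z_0$ and $u$ near $u_\pm$, we have $\mathcal H=H_\pm-\frac12|u-u_\pm|^2$. Hence, near $z_0$,

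$$H=\max\{H_+,H_-\},\qquad\partial_pH_\pm=\mathbf f(\mathbf x,u_\pm),\qquad W\gtrsim\operatorname{dist}(u,\{u_+,u_-\})^2.$$

Also $\partial_p\psi\ne0$, because equal velocities would give equal slopes and hence $u_+=u_-$.

Write $\vec F=(\partial_pF,-\partial_{\mathbf x}F)$ for a Hamiltonian vector field, acting on functions by differentiation. Set

$$e=\vec H_+\psi=\vec H_-\psi,\qquad g_\pm=\pm\vec H_\pm e,\qquad g=g_++g_-,\qquad\lambda_\pm=g_\mp/g.$$

**Definition 4.1.** A point $z_0$ as above is a *mixing point* if $e=0$, $g_\pm>0$, and $\partial_p^2(H_++H_-)$ is positive definite there. A *mixing arc* is an integral curve $\gamma$ of $\lambda_+\vec H_++\lambda_-\vec H_-$ made of mixing points. A wide network *follows* $\gamma$ on a compact interval $I$ if its trajectory on $I$ is the state component $\mathbf x_\gamma$ of $\gamma$, and $\nu_t=\lambda_+\delta_{u_+}+\lambda_-\delta_{u_-}$ there.

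This vector field preserves $\{\psi=e=0\}$, so a mixing arc passes through every mixing point. Along an arc, define

$$\kappa(t)=\inf\int\sqrt{2W(\gamma(t),u)}\,|du|,\qquad A(t)=\frac{g\lambda_+^2\lambda_-^2}{24},$$

where the infimum is over paths from $u_-$ to $u_+$. The function $\varpi\mapsto A\varpi^2+2\kappa/\varpi$ on $(0,\infty)$ has a unique minimum. Its location and value are

$$\ell=(\kappa/A)^{1/3},\qquad\Lambda=3A^{1/3}\kappa^{2/3}.$$

**Theorem 4.1.** *Suppose that, along a sequence $T\to\infty$, $v^T$ converges to a minimal wide network which follows a mixing arc $\gamma_*$ on $I$. Then the following hold along this sequence.*

*(i) There are piecewise constant functions $\varsigma_T:I\to\{+,-\}$ such that*

$$\int_I\big|v^T(t)-u_{\varsigma_T(t)}(\gamma_*(t))\big|^2dt\to0.$$

*If $L_T(t)$ is the length of the interval of constancy of $\varsigma_T$ containing $t$, then*

$$\frac{T^{1/3}L_T(t)}{\lambda_{\varsigma_T(t)}(t)}\to\ell(t)\quad\text{in measure on }I.$$

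*(ii) We have $\liminf T^{2/3}(m_T-\mathcal E_*)\ge\int_I\Lambda\,dt$. If $I=[0,1]$, then $T^{2/3}(m_T-\mathcal E_*)\to\int_0^1\Lambda\,dt$.*

**Discussion.** In the original time variable, the optimal network repeats a block made of two types of layers. The block has length about $\ell\,T^{2/3}$, the two types occupy the fractions $\lambda_\pm$ of it, and it is repeated on the order of $T^{1/3}$ times. For (i) and the lower bound in (ii), nothing is assumed about the limit outside $I$.

**Idea of proof.** We construct a calibration which turns the energy into a sum of nonnegative terms, resembling Müller's functional. The rest of the trajectory imposes boundary data on $I$ that are only known to converge, with no rate. A differential inequality with finite extinction time removes their influence.

### 4.1. Preliminaries

We have $\vec\psi e=g>0$. Near a mixing point, each orbit of $\vec\psi$ therefore meets $\{e=0\}$ once, at a point $\Pi(z)$. Put $H_0=(H_++H_-)/2$ and $\bar H=H_0\circ\Pi$. Since $\vec\psi H_0=-e$,

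$$\bar H-H_0=\frac{e^2}{2g}+O(|e|^3). \tag{4.1}$$

The functions $\bar H$ and $\psi$ Poisson-commute. Both are locally homogeneous of degree two in $p$, since $\Pi$ commutes with scaling of $p$.

Let $\Phi^{\tau,r}$ be the time-one Hamiltonian flow of $\tau\bar H+r\psi$. If $\psi(z)=0$, the curve $t\mapsto\Pi\Phi^{t,0}z$ has the form $\Phi^{t,r(t)}z$. It lies in $\{e=0\}$, where $d\bar H=dH_0$. This forces $\dot r=\lambda_+-\frac12$, so the curve is a mixing arc.

**Lemma 4.1.** *Let $I=[t_0,t_1]$ be a sufficiently short time interval of a mixing arc $\gamma_*$, with state $\mathbf x_*$. There is a smooth function $V$ of the quadruples $\Omega=(s_0,\mathbf x^0,s_1,\mathbf x^1)$ near $\Omega_*=(t_0,\mathbf x_*(t_0),t_1,\mathbf x_*(t_1))$ with the following property.*

*To each $\Omega$ correspond a mixing arc $\gamma$ and a function $S(t,\mathbf x)$, defined on a fixed neighborhood of the graph of $\mathbf x_*|_I$. They are smooth in all variables including $\Omega$, and $\gamma=\gamma_*$ when $\Omega=\Omega_*$. With $Z(t,\mathbf x)=(\mathbf x,\nabla S(t,\mathbf x))$:*

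*(a) $\psi(Z)=0$, $\partial_tS=-\bar H(Z)$ and $Z(t,\mathbf x_\gamma(t))=\gamma(t)$.*

*(b) $V(\Omega)=S(s_1,\mathbf x^1)-S(s_0,\mathbf x^0)=(s_1-s_0)H(\gamma)$, and $dV(\Omega)=dS(s_1,\mathbf x^1)-dS(s_0,\mathbf x^0)$.*

*(c) $\mathbf x^j=\mathbf x_\gamma(s_j)+r_j\,\partial_p\psi(\gamma(s_j))+O(r_j^2)$, where $r_j$ is smooth in $\Omega$ and $|r_j|\lesssim|e(Z(s_j,\mathbf x^j))|$.*

*Proof.* For small $\tau>0$, consider the map sending $(z,r)\in\{\psi=0\}\times\mathbb R$ to the states of $z$ and of $z'=\Phi^{\tau,r}z$. We claim that its differential is invertible when $z=\gamma_*(t)$ and $z'=\gamma_*(t+\tau)$.

In that case $r=\tau(\lambda_+-\frac12)+O(\tau^2)$. A vector in the kernel satisfies $\delta\mathbf x=0$, $\partial_p\psi\cdot\delta p=0$ and

$$\big(\tau\partial_p^2\bar H+r\partial_p^2\psi\big)\delta p+O(\tau^2|\delta p|)+\delta r\,\big(\partial_p\psi+O(\tau)\big)=0.$$

This gives $|\delta r|\lesssim\tau|\delta p|$. By (4.1), the matrix in the first bracket is at least

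$$\tau\big(\lambda_+\partial_p^2H_++\lambda_-\partial_p^2H_-\big)-O(\tau^2)\ge c\tau,$$

because both Hessians are nonnegative and their sum is definite. Pairing with $\delta p$ gives $c\tau|\delta p|^2\lesssim\tau^2|\delta p|^2$. The claim follows.

Thus $\Omega$ smoothly determines $z$ and $z'$, with $\tau=s_1-s_0$. Define $V=\tau\bar H(z)$. By homogeneity, this is the action of the orbit of $\tau\bar H+r\psi$ from $z$ to $z'$. Since $\psi=0$ along that orbit, the first variation of the action is

$$dV=p'\cdot d\mathbf x^1-p\cdot d\mathbf x^0-\bar H\,d\tau. \tag{4.2}$$

Set $\gamma(t)=\Pi\Phi^{t-s_0,0}z$ and fix a time $t_-$ slightly smaller than $t_0$. The same construction applies uniformly to the pairs of times $(t_-,t)$ with $t$ near $I$. We may therefore define

$$S(t,\mathbf x)=V\big(t_-,\mathbf x_\gamma(t_-),t,\mathbf x\big).$$

By uniqueness of the local inverse, the image of $Z(t,\cdot)$ contains $\Phi^{0,r}\gamma(t)$ for all small $r$. At these points $S=(t-t_-)\bar H(z)$. Both $z$ and $z'$ are of this form, with parameters $r_0$ and $r_1$. Now (a) and (b) follow from (4.2), and (c) from $\vec\psi e>0$. ∎

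Two consequences will be used repeatedly. First, (a) gives

$$\tfrac12|u|^2=\partial_tS+\nabla S\cdot\mathbf f(\mathbf x,u)+D,\qquad D:=W(Z,u)+(\bar H-H)(Z)\gtrsim\varrho^2+e(Z)^2, \tag{4.3}$$

where $\varrho=\operatorname{dist}(u,\{u_\pm(Z)\})$.

Second, differentiating the equations in (a) shows that the graph of $Z$ is tangent to $\partial_t+\vec{\bar H}$ and to $\vec\psi$. On $\{e=0\}$ we have $\vec H_\pm=\vec{\bar H}\pm\frac12\vec\psi$. Hence

$$e(Z)=0\ \text{ and }\ \dot{\mathbf x}=\mathbf f(\mathbf x,u_\pm(Z))\quad\Longrightarrow\quad\frac{dZ}{dt}=\vec H_\pm,\quad\frac{d}{dt}e(Z)=\pm g_\pm. \tag{4.4}$$

In particular, *a wide network along which $D=0$ follows a mixing arc*. Indeed, it is concentrated on $u_\pm(Z)$, and $e\equiv0$ forces the weights to be $\lambda_\pm$.

For a narrow control we call $\int(D+\frac{\varepsilon^2}2|\dot v|^2)\,dt$ its *defect*.

**Lemma 4.2.** *There is $c_0>0$ such that the following holds. Let $t''-t'=\tau$ be small, and let $0\le\varepsilon\le\tau^2$. Suppose that*

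$$\mathbf x'=\mathbf x_\gamma(t')+r'\partial_p\psi+O(\tau^2),\qquad\mathbf x''=\mathbf x_\gamma(t'')+r''\partial_p\psi+O(\tau^2),$$

*with $|r'|,|r''|\le c_0\tau$. Then a narrow control on $[t',t'']$ steers $\mathbf x'$ to $\mathbf x''$ with defect $O(\tau^3+\varepsilon)$. If $\varepsilon>0$, it can be chosen in $H^1$, with end values prescribed in a bounded set.*

*Proof.* Evaluate all coefficients at $\gamma(t')=(\mathbf x,p)$. Let $\tau_+=\lambda_+\tau+r''-r'$ and $\tau_-=\tau-\tau_+$. Both are comparable to $\tau$, and

$$\mathbf x''-\mathbf x'=\tau_+\partial_pH_++\tau_-\partial_pH_-+O(\tau^2).$$

Use the constant controls $u_\pm(\mathbf x,p+\mu)$ for the times $\tau_\pm$, with three linear ramps of length $\varepsilon$. For $\mu$ in a small fixed ball, the final state is

$$\mathbf x''+\big(\tau_+\partial_p^2H_++\tau_-\partial_p^2H_-\big)\mu+R(\mu),$$

where $R$ is continuous and $O(\tau^2)$. Brouwer's theorem gives $\mu=O(\tau)$ for which this equals $\mathbf x''$. Off the ramps $D=O(\tau^2)$, and the ramps cost $O(\varepsilon)$. ∎

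**Lemma 4.3.** *Let $\delta>0$ and $[t',t'']\subset I$, with $t''-t'\ge|I|/2$. If $\varepsilon$ and $|\Omega-\Omega_*|$ are small enough, a bounded $H^1$ control steers $\mathbf x_\gamma(t')$ to $\mathbf x_\gamma(t'')+O_\delta(\varepsilon^{2/3})$ with defect at most $\varepsilon^{2/3}(\int_I\Lambda+\delta)$.*

*Proof.* Tile the interval by cells of length $h=(\ell(t)+o(1))\varepsilon^{1/3}$. On each cell use the feedbacks $u_+(Z)$, $u_-(Z)$, $u_+(Z)$ for the times $\lambda_+h/2$, $\lambda_-h$, $\lambda_+h/2$. The weights are taken on $\gamma$ at the midpoint of the cell. This is the splitting of [Strang, 1968].

We check its accuracy. Let $\chi$ be the indicator of the $+$ phases, and let $\omega$ be the primitive of $\chi-\lambda_+(t)$ that vanishes at the start of the cell. By symmetry, the final value of $\omega$ and its integral over the cell are $O(h^3)$.

Put $\Delta=\partial_p\psi(\gamma)$. The deviation $y=\mathbf x-\mathbf x_\gamma$ solves

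$$\dot y=\dot\omega\,\Delta+(M_1+\dot\omega M_2)\,y+O(|y|^2)$$

with smooth matrices $M_1(t),M_2(t)$. If $y$ starts from $0$, then $y=\omega\Delta+O(h^2)$. Substituting this back and integrating by parts shows that $y=O(h^3)$ at the end of the cell.

Next we smooth the switches. The infimum of $\int(W(\gamma_*(t),Y)+\frac12|Y'|^2)$, over profiles $Y$ joining the two wells on a finite interval, is $\kappa(t)$. By compactness, we can choose profiles within any fixed tolerance of this value, with lengths and Lipschitz constants bounded uniformly in $t$. Insert them at scale $\varepsilon$ at the switches. Add an $o(1)$ correction, interpolated linearly along the profile, so that they match the feedback values at both ends. Each insertion displaces the state by $O(\varepsilon)=O(h^3)$.

Grönwall's inequality now gives $y=\omega\Delta+O(h^2)$ throughout. By (4.4), $e(Z)=g\omega+O(h^2)$. The mean of $\omega^2$ on a cell is $(1+o(1))(\lambda_+\lambda_-h)^2/12$. Off the transitions, $W=0$ and $\dot v$ is bounded. By (4.1), each cell thus has defect $Ah^3+2\kappa\varepsilon$, up to an arbitrarily small relative error. Summing over the cells proves the lemma. ∎

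### 4.2. Proof of Theorem 4.1

Suppose first that $I=[t_0,t_1]$ is short. Write $v=v^T$, and let $\mathbf x$ be its trajectory.

**Part 1: removing the boundary data.** For small $s\ge0$, let $I_s=[t_0+s,t_1-s]$. Let $\Omega_s$ consist of the endpoints of $I_s$ and the values of $\mathbf x$ there. Put

$$E(s)=\frac12\int_{I_s}\big(|v|^2+\varepsilon^2|\dot v|^2\big)\,dt-V(\Omega_s).$$

By (4.3), $E(s)\ge0$ is the defect on $I_s$ for the function $S$ attached to $\Omega_s$. The remark closing Section 3.1 gives $E(0)\to0$. By Lemma 4.1(b), for almost every $s$, $-E'(s)$ is the sum of the values of $D+\frac{\varepsilon^2}2|\dot v|^2$ at the two ends of $I_s$.

Fix $\delta>0$ and suppose that $-E'(s)$ is below a small constant $c_1$. Then $v$ is bounded at the two ends, and $|r_j|\lesssim(-E'(s))^{1/2}$. We build a competitor on $I_s$. Near each end we use Lemma 4.2, with

$$\tau=C\max\{(-E'(s))^{1/2},\varepsilon^{1/3}\},$$

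and in between we use Lemma 4.3. Both the state and the control match at the ends. So minimality of $v$ gives, for small $s$ and $\varepsilon$,

$$E(s)\le B+C\,(-E'(s))^{3/2},\qquad B=\varepsilon^{2/3}\Big(\int_I\Lambda+2\delta\Big). \tag{4.5}$$

As long as $E>B$, it follows that $-E'\ge\min\{c_1,c(E-B)^{2/3}\}$. Hence $E$ drops to $B$ by some $s\lesssim E(0)^{1/3}=o(1)$. Letting $\delta\to0$ slowly, we find $s_\varepsilon\to0$ such that

$$E(s_\varepsilon)\le\varepsilon^{2/3}\Big(\int_I\Lambda+o(1)\Big),\qquad-E'(s_\varepsilon)\lesssim\varepsilon^{5/9}. \tag{4.6}$$

For the second bound, we increased $s_\varepsilon$ by at most $\varepsilon^{1/9}$ and used that $E$ is nonnegative and nonincreasing.

**Part 2: the lower bound.** Use the function $S$ attached to $\Omega_{s_\varepsilon}$. Then $Z(t,\mathbf x(t))\to\gamma_*(t)$ uniformly, and $\int\varrho^2\lesssim\varepsilon^{2/3}$ on $I_{s_\varepsilon}$.

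Fix a small $\delta>0$ and consider the closed balls of radius $\delta$ about $u_\pm(Z)$. Let $\varsigma_T(t)$ be the sign of the ball most recently visited by $v$. Before the first visit, use the sign of that visit. We call the intervals of constancy *phases*, and put

$$\varpi(t)=\frac{L_T(t)}{\lambda_{\varsigma_T(t)}\,\varepsilon^{1/3}}.$$

Each switch is preceded by an interval on which $v$ passes from one ball to the other, with $\varrho\ge\delta$. These intervals are disjoint and have length $O_\delta(\varepsilon^{2/3})$. On the one preceding a switch at time $t$, we have $W(Z,v)\ge(1-o(1))W(\gamma_*(t),v)$. Therefore

$$\int\Big(W+\frac{\varepsilon^2}2|\dot v|^2\Big)\ge\varepsilon\int\sqrt{2W}\,|\dot v|\ge\varepsilon\big(\kappa(t)-C\delta^2-o(1)\big).$$

Charge the fraction $\lambda_+$ of this cost to the adjacent $+$ phase, and the fraction $\lambda_-$ to the adjacent $-$ phase.

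On a $\pm$ phase we have $|v-u_\pm(Z)|\le C_\delta\varrho$. By (4.4),

$$\Big|\frac d{dt}e(Z)\mp g_\pm\Big|\le C_\delta\varrho+o(1).$$

Fix $M$ with $AM^2/4\ge\Lambda+1$ on $I$. A phase of length at most $M\varepsilon^{1/3}$ counts as one *window*. Longer phases are cut into windows of length between $M\varepsilon^{1/3}/2$ and $M\varepsilon^{1/3}$. Discard the windows $J$ with $\int_J\varrho^2>\varepsilon^{1/3}|J|$. Their total length is $O(\varepsilon^{1/3})$.

On every remaining window, $e(Z)$ is within $o(|J|)$ of an affine function of slope $\pm g_\pm$. By (4.1),

$$\int_J(\bar H-H)\ge(1-o(1))\frac{g_\pm^2|J|^3}{24g}=(1-o(1))\,|J|\,A\Big(\frac{|J|}{\lambda_\pm}\Big)^2.$$

A short phase $J$, other than the first and the last, is also charged about $2\lambda_\pm\kappa\varepsilon=\varepsilon^{2/3}|J|\,2\kappa/\varpi$ by its two switches. Adding all contributions, we obtain

$$\varepsilon^{-2/3}E(s_\varepsilon)\ge\int_{I_{s_\varepsilon}}\min\Big\{A\varpi^2+\frac{2\kappa}\varpi,\ \Lambda+1\Big\}\,dt-C\delta^2-o(1).$$

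Let $\delta\to0$ slowly and compare with (4.6). The integrand is at least $\Lambda$, and it is close to $\Lambda$ only if $\varpi$ is close to $\ell$. Hence

$$\varpi\to\ell\ \text{ in measure},\qquad\varepsilon^{-2/3}E(s_\varepsilon)\to\int_I\Lambda. \tag{4.7}$$

Extend $\varsigma_T$ by constants to $I$. The $L^2$ convergence follows from $|v-u_{\varsigma_T}(Z)|\le C_\delta\varrho$, since the energy on $I\setminus I_{s_\varepsilon}$ tends to zero. This proves (i).

**Part 3: the value.** The flow of $v$ from time $t_1-s_\varepsilon$ to time $1$ is a homeomorphism of $\mathbb R^{dN}$, bi-Lipschitz uniformly in $T$. Write $\phi=\phi(\mathbf x(1))$. A shift of $\mathbf x(t_1-s_\varepsilon)$ by $O(\sqrt\phi)=o(\varepsilon^{1/2})$ therefore leads to exact interpolation.

For the shifted quadruple, $V$ changes by $O(\sqrt\phi)$, and $|r_j|\lesssim\varepsilon^{5/18}$ by (4.6). Replace $v$ on $I_{s_\varepsilon}$ by the wide network that follows the corresponding arc. Join it to the two endpoints by Lemma 4.2, without ramps. The new network interpolates, so

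$$\mathcal E_*\le m_T-\frac\phi{\alpha\varepsilon}-E(s_\varepsilon)+C\sqrt\phi+C\varepsilon^{5/6}\le m_T-E(s_\varepsilon)+O(\varepsilon^{5/6}).$$

With (4.7), this is the lower bound in (ii).

A general $I$ is tiled by finitely many short intervals. Parts 1 and 2 apply to each of them. In Part 3 we make all the replacements at once, with a shift in the last interval only.

Finally, let $I=[0,1]$. Lemmas 4.2 and 4.3, applied on each short interval with $\Omega=\Omega_*$, give an interpolating narrow network with $F_\varepsilon\le\mathcal E_*+\varepsilon^{2/3}(\int_0^1\Lambda+o(1))$. ∎

## 5. The regime of independent features

Theorem 4.1 applies to whole open sets of datasets.

**Theorem 5.1.** *Let $d=m\ge2$ and $P=\mathrm{Id}$. Suppose that either $0<a<1$ and $2\le N\le d+1$, or $a=0$ and $6\le N\le d+1$. There is a nonempty open set $\mathcal O\subset(\mathbb R^d\times\mathbb R^d)^N$ of datasets with the following properties.*

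*(i) A narrow network with $H^1$ parameters interpolates the data.*

*(ii) Every minimal wide network follows a mixing arc on a fixed interval. Hence Theorem 4.1 applies to every limit point, and no sequence $v^{T_n}$ with $T_n\to\infty$ converges in measure.*

*(iii) $m_T-\mathcal E_*\asymp T^{-2/3}$ as $T\to\infty$.*

*(iv) For all large $T$, the functional $\phi(\mathbf x(T))+\frac\alpha2\|u\|^2_{L^2(0,T)}$ has no minimizer.*

The upper bound in (iii) requires no information on the structure of the limit.

**Proposition 5.1.** *Suppose that along some minimal wide network, $\tilde{\mathbf x}_1(t),\dots,\tilde{\mathbf x}_N(t)$ are linearly independent for all $t$. Then, for small $\varepsilon$, some interpolating narrow network satisfies $F_\varepsilon\le\mathcal E_*+C\varepsilon^{2/3}$.*

### 5.1. Proofs

*Proof of Proposition 5.1.* Let $X$ be the matrix with columns $\tilde{\mathbf x}_i$, and $X^\dagger=(X^\top X)^{-1}X^\top$. In terms of the pre-activations $Y=uX$, the dynamics read $\dot{\mathbf x}=\sigma(Y)$. Moreover

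$$\tfrac12|u|^2\ge Q(\mathbf x,Y):=\tfrac12|YX^\dagger|^2,$$

with equality for $u=YX^\dagger$. Near the minimal trajectory, $Q$ is smooth in $\mathbf x$ and uniformly positive definite in $Y$. By Lemma 2.1, $Y$ is bounded.

Consider a time cell of length $h$ with initial state $\mathbf x^0$. Let $\mu$ be the image of $\nu_t\,dt$ in the variables $(t,Y)$. Put $R(Y,Y')=\partial_{\mathbf x}Q(\mathbf x^0,Y)\cdot\sigma(Y')$. The energy on the cell is at least

$$\int Q(\mathbf x^0,Y)\,d\mu+\iint_{t'<t}R(Y,Y')\,d\mu\,d\mu-Ch^3.$$

Split $\mu$ according to the sign pattern $j$ of $Y$. Let $\tau_j$ be the nonzero masses and $Y_j$ the barycenters. Let $\mathcal V=\sum_j\int_j|Y-Y_j|^2\,d\mu$.

Replacing $Y$ by $Y_j$ lowers the first integral by at least $c\mathcal V$. It changes the second by at most $Ch^{3/2}\mathcal V^{1/2}\le c\mathcal V+C'h^3$. Let $t_j$ be independent random times, distributed as the normalized time marginals of the pieces. The energy on the cell is then at least the expectation of

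$$\sum_j\tau_jQ(\mathbf x^0,Y_j)+\frac12\sum_j\tau_j^2R(Y_j,Y_j)+\sum_{t_k<t_j}\tau_j\tau_kR(Y_j,Y_k)-Ch^3.$$

A similar probabilistic reading of iterated integrals appears in [Abels and Vinberg, 2019].

Up to $O(h^3)$, this random quantity is the energy of the narrow control that uses $Y_jX^\dagger$ for the time $\tau_j$, in the order of the $t_j$. Since $\sigma$ is linear on each sign pattern, that control reaches the same state as $\nu$ at the end of the cell. Some order does at least as well as the average.

We obtain an interpolating control with $O(1/h)$ Lipschitz pieces and energy at most $\mathcal E_*+Ch^2$. Apply Lemma 2.2 with $h\asymp\varepsilon^{1/3}$. ∎

*Proof of Theorem 5.1.* **Part 1: a reference dataset.** Lemma A.1 provides a mixing point $z_0$ with independent features. Let $\gamma_*$ be the arc through $z_0$ at time $0$, and let $S$ be given by Lemma 4.1 on an interval around $0$.

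Let $\tau$ be small. Consider a wide network on $[0,\tau]$ that joins $\mathbf x_*(0)$ to $\mathbf x_*(\tau)$ with energy at most $\tau H(z_0)$. It moves the samples by $O(\tau)$, so it stays in the domain of $S$. By (4.3), its energy equals $\tau H(z_0)+\iint D$. Hence $D=0$, and the network follows $\gamma_*$.

Rescale time to $[0,1]$ and multiply $p$ by $\tau$. This preserves mixing arcs. We obtain a dataset whose unique minimal wide network follows a mixing arc on $[0,1]$, with independent features throughout.

**Part 2: nearby datasets.** Use Lemma 4.2, without ramps, near both ends of the arc. It shows that nearby datasets are interpolated with nearly the same energy. By Lemma 2.1 and uniqueness, their minimal networks converge to the reference one as the data converge. The energies also converge on every interval. In particular the features remain independent.

Fix a short interval $I$. For such a minimal network, define $E(s)$ as in Section 4.2, with $\varepsilon=0$ and with $|v|^2$ averaged against $\nu_t$. As a competitor, use the mixing arc attached to $\Omega_s$, joined to the endpoints by Lemma 4.2. This gives (4.5) with $B=0$.

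For data close enough to the reference, $E(0)$ is as small as we wish. So $E$ vanishes from a small fixed $s$ onwards, and the network follows a mixing arc on $I_s$. We let $\mathcal O$ be a neighborhood of the reference dataset on which all this holds.

**Part 3: conclusion.** Convergence in measure would make the limit a family of Dirac masses, so (ii) follows. Proposition 5.1 gives (i) and the upper bound in (iii). The lower bound follows from Theorems 3.1 and 4.1, applied along subsequences.

For (iv), suppose that a minimizer exists for a large $T$, and rescale it to $[0,1]$. Its normalized cost is at most $m_T$, so its final state is within $O(T^{-1/2})$ of the labels. Taking this final state as a new set of labels gives a dataset in $\mathcal O$.

By Proposition 5.1, narrow controls reach that state with energy arbitrarily close to the wide minimum. Our minimizer is therefore a minimal wide network for the new dataset. It consists of Dirac masses, which contradicts (ii). ∎

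## 6. Concluding remarks and outlook

In large time, training (1.1) does select an interpolant of minimal norm, but the minimum is taken over networks of all widths. When a wider network is cheaper, the optimal narrow network imitates it by oscillating. The Sobolev penalty does not prevent the oscillation; it sets its scale.

### 6.1. Outlook

1. **Typical data with $N\gg d$.** The datasets of Theorems 3.2 and 3.3 are special, and Theorem 5.1 assumes $N\le d+1$. We do not know the typical exponent when the samples far outnumber the dimension.

2. **Training algorithms.** All our statements concern global minimizers. Whether gradient methods find the periodic structure of Theorem 4.1 is open.

3. **Generalization.** Theorem 3.1 identifies the limiting predictors. We have not estimated their statistical risk.

## Appendix A. Auxiliary results

**Lemma A.1.** *Under the assumptions of Theorem 5.1, there is a mixing point at which $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_N$ are linearly independent.*

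*Proof.* **Part 1: reduction.** The function $\mathcal H$ is a sum over the rows of $u$. Superscripts denote coordinates. Write $q_i=p_i^d$ and $\pi=(p_i^k)_{i\le N,\,k<d}$.

We shall arrange that each row $k<d$ has a unique maximizer, with one common slope $b>0$ at all samples. The last row will have two maximizers, with scalar slopes $D_i^\pm$. Then

$$H_\pm=\frac{b^2}2\sum_{k<d}|\eta_k|^2+\frac12|\theta_\pm|^2,\qquad\eta_k=\sum_ip_i^k\tilde{\mathbf x}_i,\qquad\theta_\pm=\sum_iD_i^\pm q_i\tilde{\mathbf x}_i.$$

Put $\beta=\sum_iD_i^+D_i^-q_i\tilde{\mathbf x}_i$ and $\beta_\pm=\sum_i(D_i^\pm)^2q_i\tilde{\mathbf x}_i$. Differentiating these polynomials gives

$$e=\theta_+^d\,(\theta_-\cdot\beta)-\theta_-^d\,(\theta_+\cdot\beta)+b^2\sum_{k<d}\eta_k\cdot\big(\theta_+^k\theta_+-\theta_-^k\theta_-\big)+O(|\pi|^2).$$

Consider a point where $\pi=0$ and $q_i\mathbf x_i^d=0$ for all $i$. There $e=0$, and

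$$\vec H_+\theta_+^d=\theta_+\cdot\beta_+,\qquad\vec H_+\theta_-^d=\theta_+\cdot\beta,\qquad\vec H_+\eta_k=-\theta_+^k\theta_+.$$

Hence

$$g_+=(\theta_+\cdot\beta_+)(\theta_-\cdot\beta)-(\theta_+\cdot\beta)^2-b^2\sum_{k<d}\theta_+^k\theta_+\cdot\big(\theta_+^k\theta_+-\theta_-^k\theta_-\big). \tag{A.1}$$

The formula for $g_-$ is obtained by exchanging the two signs.

It suffices to find such a point, with independent features, together with a direction $\hat\pi$, so that:

- the last row has exactly two maximizers, with nonzero pre-activations, and $g_\pm>0$;
- for each $i$, at least one of $D_i^\pm$ is nonzero;
- for the momenta $\hat\pi$, every other row has a unique maximizer, with nonzero pre-activations and common slope $b$.

Indeed, set $\pi=\delta\hat\pi$ with $\delta>0$ small. This changes $e$ by $O(\delta)$. The flow of the $(\mathbf x^d,q)$-components of $\vec\psi$ preserves $\psi$ and $\pi$. It changes $e$ at the rate

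$$g+b^2\sum_{k<d}|\theta_+^k\theta_+-\theta_-^k\theta_-|^2+O(\delta)>0.$$

So it restores $e=0$ in time $O(\delta)$, and the open conditions persist. Finally, $\partial_p^2(H_++H_-)$ is definite by independence of the features and the conditions on the slopes.

**Part 2: the case $a>0$.** Take $\mathbf x_1=Re_1$, $\mathbf x_2=-Re_1$, and $\mathbf x_i=e_{i-1}$ for $i\ge3$. Let $q=(1,1,0,\dots,0)$.

The function $\sigma(\theta\cdot\tilde{\mathbf x}_1)+\sigma(\theta\cdot\tilde{\mathbf x}_2)$ is a maximum of four linear forms. The maximizers in the last row are the longest of the four corresponding vectors. For large $R$ these are

$$\theta_\pm=\big(\pm(1-a)Re_1,\ 1+a\big),$$

and their pre-activations do not vanish.

In the other rows take the momenta $-q$. The function to be maximized is strictly concave, with maximizer $(0,-2a)$. So $b=a$, and (A.1) gives

$$g_\pm=2a(1-a^2)^2\big(1+(1-a)R^2\big)>0.$$

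**Part 3: the case $a=0$.** In the plane of the first two coordinates, let

$$\alpha_0=(0,2),\qquad X_\pm=(\pm18,-2),\qquad X_\pm'=(\pm17,-4).$$

Consider the function

$$\Psi(\theta)=(\theta\cdot\alpha_0)_++\sum_\pm\big[(\theta\cdot X_\pm)_+-(\theta\cdot X'_\pm)_+\big].$$

Each bracket is at most $(\pm\theta^1+2\theta^2)_+$. If both were positive, these bounds would give $\theta^2>0$, while $\theta\cdot X_\pm>0$ would give $\theta^2<0$. Hence $\Psi\le|\theta^1|+4(\theta^2)_+$.

It follows that $\Psi-\frac12|\theta|^2$ has exactly the two maximizers $\theta_\pm=(\pm1,4)$. The vectors $\alpha_0,X_\pm,X_\pm'$ are strictly active for $\theta_\pm$, and the other two are strictly inactive. So $\beta=\alpha_0$ and $\beta_\pm=\theta_\pm$. With $b=1$, formula (A.1) gives

$$g_\pm=17\cdot8-8^2-(17^2-15^2)=8.$$

Since $d\ge5$, we can perturb the five vectors in $\mathbb R^{d+1}$ so that they become independent, with zero $d$-th coordinate and a common small positive last coordinate. Rescale $X_+$ slightly to restore $|\theta_+|=|\theta_-|$. The five vectors can now be written as $|q_i|\tilde{\mathbf x}_i$, where $q_i<0$ for $X'_\pm$ and $q_i>0$ otherwise. Both $\theta_\pm$ have positive bias.

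Add $\mathbf x_6=e_d$, and place the remaining samples near $e_d$ so that all features are independent. Give these samples $q_i=0$. They are active for both $\theta_\pm$. In the other rows, put momentum $1$ on the sixth sample and $0$ on the rest. The unique maximizer is $\tilde{\mathbf x}_6$, which activates every sample, so $b=1$ as required. ∎

## References

[Abels and Vinberg, 2019] Abels, H. and Vinberg, E. B. (2019). On free two-step nilpotent Lie semigroups and inequalities between random variables. *Journal of Lie Theory*, 29.

[Alberti and Müller, 2001] Alberti, G. and Müller, S. (2001). A new approach to variational problems with multiple scales. *Communications on Pure and Applied Mathematics*, 54:761–825.

[Bonnet et al., 2021] Bonnet, B., Cipriani, C., Fornasier, M., and Huang, H. (2021). A measure theoretical approach to the mean-field maximum principle for training NeurODEs. arXiv:2107.08707.

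[Caponigro et al., 2018] Caponigro, M., Ghezzi, R., Piccoli, B., and Trélat, E. (2018). Regularization of chattering phenomena via bounded variation controls. *IEEE Transactions on Automatic Control*, 63. arXiv:1303.5796.

[Cheng et al., 2026] Cheng, J., Li, Q., Lin, T., and Shen, Z. (2026). Deep learning and the rate of approximation by flows. arXiv:2603.15363.

[E, 2017] E, W. (2017). A proposal on machine learning via dynamical systems. *Communications in Mathematics and Statistics*, 5:1–11.

[Esteve et al., 2020] Esteve, C., Geshkovski, B., Pighin, D., and Zuazua, E. (2020). Large-time asymptotics in deep learning. arXiv:2008.02491. Numbering refers to the version of August 2020.

[Gamkrelidze, 1978] Gamkrelidze, R. V. (1978). *Principles of Optimal Control Theory*. Plenum Press.

[Haber and Ruthotto, 2017] Haber, E. and Ruthotto, L. (2017). Stable architectures for deep neural networks. *Inverse Problems*, 34:014004.

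[Isobe and Okumura, 2023] Isobe, N. and Okumura, M. (2023). Variational formulations of ODE-Net as a mean-field optimal control problem and existence results. arXiv:2303.05924.

[Kelley, 1964] Kelley, H. J. (1964). A second variation test for singular extremals. *AIAA Journal*, 2:1380–1382.

[Lu et al., 2020] Lu, Y., Ma, C., Lu, Y., Lu, J., and Ying, L. (2020). A mean-field analysis of deep ResNet and beyond: Towards provable optimization via overparameterization from depth. arXiv:2003.05508.

[Marion et al., 2023] Marion, P., Wu, Y.-H., Sander, M. E., and Biau, G. (2023). Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213.

[Modica and Mortola, 1977] Modica, L. and Mortola, S. (1977). Un esempio di Γ-convergenza. *Bollettino dell'Unione Matematica Italiana B*, 14:285–299.

[Müller, 1993] Müller, S. (1993). Singular perturbations as a selection criterion for periodic minimizing sequences. *Calculus of Variations and Partial Differential Equations*, 1:169–204.

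[Stefani, 2008] Stefani, G. (2008). Strong optimality of singular trajectories. In *Geometric Control and Nonsmooth Analysis*. World Scientific.

[Strang, 1968] Strang, G. (1968). On the construction and comparison of difference schemes. *SIAM Journal on Numerical Analysis*, 5:506–517.

[Thorpe and van Gennip, 2018] Thorpe, M. and van Gennip, Y. (2018). Deep limits of residual neural networks. arXiv:1810.11741.

[Warga, 1972] Warga, J. (1972). *Optimal Control of Differential and Functional Equations*. Academic Press.
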